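# A SHORT PROOF OF THE MONTEIRO–PANG THEOREM FOR MONOTONE MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Working on one level set at a time, we give a short proof of the theorem of Monteiro and Pang on the interior-point mapping of a continuous mixed complementarity problem that is monotone in the complementary variables and satisfies injectivity and boundedness conditions in the free variable. Apart from elementary topology, the proof uses only the domain invariance theorem.

*Key words.* Interior point methods, mixed complementarity problems, monotone mappings, weighted central paths, domain invariance.

**1. Introduction.** A path-following method for a complementarity problem needs a path to follow. For mixed nonlinear problems, the existence and continuity of such paths were established by Monteiro and Pang (1996), a paper that we cite below as MP. Our purpose is to simplify the proof of their main theorem.

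Write
$$W\equiv R^{2n}_+\times R^m,\qquad W_{++}\equiv R^{2n}_{++}\times R^m,$$
and denote a point of $W$ by $w=(x,y,z)$. Throughout the paper, $H:W\to R^{n+m}$ is a continuous mapping. The mixed complementarity problem asks for $w\in W$ with
$$H(w)=0,\qquad x^Ty=0.\tag{1}$$
It includes the standard nonlinear complementarity problem, where $m=0$ and $H(x,y)=y-f(x)$, and the Karush–Kuhn–Tucker system of a variational inequality. Its interior-point mapping is
$$G(w)\equiv(x\circ y,\;H(w)),\qquad w\in W,$$
where $x\circ y$ is the componentwise product. Let $H_{++}\equiv H(W_{++})$.

The result in question is Theorem 5 of MP. It assumes that $H$ is $(x,y)$-monotone, $z$-injective and $z$-bounded, in the sense recalled in §3. It concludes that $G$ is a homeomorphism from $W_{++}$ onto $R^n_{++}\times H_{++}$, and that $G(W)$ contains $R^n_+\times H_{++}$.

The proof in MP first shows that $G$ is proper with respect to $R^n_+\times H_{++}$ (their Lemma 6). This involves sequences $\{w^k\}$ along which $H$ varies. Since monotonicity compares only points with the same value of $H$, a comparison point has to be constructed for each $w^k$, and these points must be kept bounded and away from the boundary. The two conclusions are then drawn from a classical theorem on proper local homeomorphisms and a corollary of it (their Theorem 1 and Corollary 1).

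Both stages can be omitted. The only assertion that links different values of $H$ is the continuity of the inverse, and domain invariance supplies it as soon as $G$ is known to be injective. Everything else can be proved with the value of $H$ held fixed. A single comparison point then suffices, and one connectedness argument yields both conclusions. As a by-product, the boundedness hypothesis is needed only on individual level sets of $H$.

The closest earlier work is that of Kojima, Mizuno and Noma (1990) and Kojima, Megiddo and Noma (1991) on the standard problem. The passage from injectivity to domain invariance, the estimate (3) below, and continuation in $x\circ y$ with the residual held fixed all belong to that line of work. In the 1991 paper the continuation is controlled by a properness condition. We claim none of these ingredients as new. Our contribution is the observation that, applied within one level set, they prove the general mixed theorem with no properness step.

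The later treatments known to us retain the theory of proper local homeomorphisms. These are Facchinei and Pang (2003, Chapter 11) and, for other cones, Monteiro and Pang (1998) and Yoshise (2006). The results of McLinden (1980) and Güler (1993) offer no shortcut, because they assume maximal monotonicity, and MP obtain a restricted form of that property only as a consequence of their Theorem 5. For works other than MP, our description of the details of proofs is from memory; none of our arguments depends on it.

The whole proof consists of Lemma 1 in §2 and two paragraphs in §3. Sections 4 and 5 and the Appendix are not needed for it. They show that the same lemma also serves for the other two mapping theorems of MP, which concern a coercive differentiable mapping with the mixed $P_0$-property and a continuous uniform $P$-function.

**2. A general lemma.** We quote the following classical result, which MP also use without proof (Brouwer 1912; see Deimling 1985, §4).

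DOMAIN INVARIANCE THEOREM. *If $D\subseteq R^N$ is open and $F:D\to R^N$ is continuous and injective, then $F(D)$ is open and $F$ is a homeomorphism from $D$ onto $F(D)$.*

The next lemma rests on the fact that a point of $W$ lies in $W_{++}$ exactly when $x\circ y>0$.

LEMMA 1. *Suppose that $G(W_{++})$ is open. Let $B\subseteq R^{n+m}$ be a connected set that meets $H_{++}$. Assume that every sequence $\{w^k\}\subset W_{++}$ with $\{H(w^k)\}\subset B$ and $\{G(w^k)\}$ bounded is itself bounded. Then*
$$R^n_{++}\times B\subseteq G(W_{++})\qquad\text{and}\qquad R^n_+\times B\subseteq G(W).$$

PROOF. The set $C\equiv R^n_{++}\times B$ is connected, and $A\equiv C\cap G(W_{++})$ is nonempty and open in $C$. Let $v\in\operatorname{cl}A$, and write $v=\lim G(w^k)$ with $w^k\in W_{++}$ and $H(w^k)\in B$. By assumption $\{w^k\}$ is bounded, so it has an accumulation point $w\in W$, and $G(w)=v$. Thus $\operatorname{cl}A\subseteq G(W)$.

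If moreover $v\in C$, then $x\circ y>0$, so $w\in W_{++}$ and $v\in A$. Hence $A$ is also closed in $C$, and therefore $A=C$. This is the first inclusion. The second follows from $R^n_+\times B\subseteq\operatorname{cl}C=\operatorname{cl}A\subseteq G(W)$. □

**3. The monotone case.** We use the following assumptions.

(A1) If $w,w'\in W_{++}$ and $H(w)=H(w')$, then $(x-x')^T(y-y')\ge0$.

(A2) For each $(x,y)\in R^{2n}_{++}$, the mapping $H(x,y,\cdot)$ is injective.

(A3) If $H$ is constant along a sequence $\{w^k\}\subset W_{++}$ and $\{(x^k,y^k)\}$ is bounded, then $\{z^k\}$ is bounded.

Assumptions (A1) and (A2) are the $(x,y)$-monotonicity and $z$-injectiveness of MP on $R^{2n}_{++}$. Their $z$-boundedness requires that $\|H(w^k)\|\to\infty$ whenever $\{(x^k,y^k)\}$ is bounded and $\|z^k\|\to\infty$. This implies (A3), by passing to a subsequence. Conditions imposed on the closed orthant hold in particular on the open one, so the following result contains Theorem 5 of MP.

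THEOREM 1. *Let $H:W\to R^{n+m}$ be continuous and satisfy (A1)–(A3). Then:*

(a) *$G$ maps $W_{++}$ homeomorphically onto $R^n_{++}\times H_{++}$;*

(b) *$R^n_+\times H_{++}\subseteq G(W)$.*

*In particular, if $0\in H_{++}$, then the system $H(w)=0$, $x\circ y=a$ has a solution in $W$ for every $a\in R^n_+$, and problem (1) is solvable.*

PROOF. Let $w,w'\in W_{++}$ satisfy $G(w)=G(w')$. Since $x_iy_i=x_i'y_i'$, we have
$$(x_i-x_i')(y_i-y_i')=-\frac{y_i}{x_i'}\,(x_i-x_i')^2,\qquad i=1,\dots,n.\tag{2}$$
By (A1) these numbers have a nonnegative sum, so $x=x'$. Hence $y=y'$, and $z=z'$ by (A2). Thus $G$ is injective on the open set $W_{++}\subseteq R^{2n+m}$. By domain invariance, $G(W_{++})$ is open and $G$ maps $W_{++}$ homeomorphically onto it.

Now fix $w^0\in W_{++}$ and put $b\equiv H(w^0)$. For any $w\in W_{++}$ with $H(w)=b$, assumption (A1) gives
$$(y^0)^Tx+(x^0)^Ty\;\le\;x^Ty+(x^0)^Ty^0.\tag{3}$$
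Since $x^0$ and $y^0$ are positive, a bound on $x\circ y$ for such points gives a bound on $(x,y)$, and then on $z$ by (A3). So Lemma 1 applies with $B=\{b\}$, and yields
$$R^n_{++}\times\{b\}\subseteq G(W_{++}),\qquad R^n_+\times\{b\}\subseteq G(W).$$
As $b\in H_{++}$ is arbitrary and $G(W_{++})\subseteq R^n_{++}\times H_{++}$ by definition, (a) and (b) follow. □

The proof is complete. We add two remarks on its scope.

REMARK 1. Some topological tool such as domain invariance is to be expected in any proof, even under the original hypotheses of MP. Let $f:R^m\to R^m$ be continuous and injective, with $\|f(z)\|\to\infty$ as $\|z\|\to\infty$. Given $v\in R^m$, take $n=1$ and
$$H(x,y,z)\equiv(y,\;f(z)-xv).$$
This mapping satisfies those hypotheses. By (a), the equation $G(w)=(2,H(1,1,0))$ has a solution, and that solution satisfies $f(z)=f(0)+v$. Hence every such $f$ is onto. The theorem therefore already implies that $R^m$ is not homeomorphic to a Euclidean space of smaller dimension.

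REMARK 2. Assumption (A3) is strictly weaker than $z$-boundedness. For $n=m=1$, the mapping $H(x,y,z)=(y-x,e^z)$ satisfies (A1)–(A3) but is not $z$-bounded.

Assumption (A1) can also be relaxed, to a version of the $P_*$-property of Kojima, Megiddo, Noma and Yoshise (1991). Write $d_i\equiv(x_i-x_i')(y_i-y_i')$. It is enough that for each $b\in H_{++}$ there be a constant $\kappa_b\ge0$ such that
$$\sum_i d_i\ \ge\ -\kappa_b\sum_i\max(d_i,0)$$
whenever $w,w'\in W_{++}$ and $H(w)=H(w')=b$. Indeed, when (2) holds the right side vanishes, so the proof of injectivity is unchanged. Also $\max(d_i,0)\le x_iy_i+x_i'y_i'$, so (3) holds with its right side multiplied by $1+\kappa_b$. Because $b$ is held fixed, $\kappa_b$ need not be locally bounded in $b$.

**4. The differentiable case.** In this section and the next we apply Lemma 1 with $B=R^{n+m}$. We first recall two notions from MP.

The Jacobian $\nabla H(w)$ has the *mixed $P_0$-property* if $\nabla_zH(w)$ has full column rank and, whenever
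$$\nabla_xH(w)\,p+\nabla_yH(w)\,q+\nabla_zH(w)\,r=0,\qquad(p,q)\ne0,$$
there is an index $i$ with $(p_i,q_i)\neq0$ and $p_iq_i\ge0$.

The mapping $H$ is *uniformly norm coercive* if a sequence $\{w^k\}\subset W$ is bounded whenever $\{H(w^k)\}$ and $\{(x^k_\alpha,y^k_{\bar\alpha})\}$ are bounded for some $\alpha\subseteq\{1,\dots,n\}$ with complement $\bar\alpha$.

The following is Theorem 2 of MP. When $n=0$ it is Hadamard's global inverse function theorem, so injectivity requires an argument of its own. We give that classical argument as Lemma 2 in the Appendix.

THEOREM 2. *Let $H$ be continuous and uniformly norm coercive on $W$. Suppose that $H$ is continuously differentiable on $W_{++}$ and that $\nabla H$ has the mixed $P_0$-property there. Then:*

(a) *$G$ maps $W_{++}$ homeomorphically onto $R^n_{++}\times R^{n+m}$;*

(b) *$H_{++}=H(W)=R^{n+m}$;*

(c) *$G(W)=R^n_+\times R^{n+m}$.*

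PROOF. Let $w\in W_{++}$ and let $(p,q,r)$ be in the kernel of $\nabla G(w)$. Then $y\circ p+x\circ q=0$, so $p_iq_i<0$ whenever $(p_i,q_i)\ne0$. The mixed $P_0$-property forces $(p,q)=0$ and then $r=0$. By the inverse function theorem, $G$ is open and locally injective on $W_{++}$.

Suppose that $\{w^k\}\subset W$, that $\{G(w^k)\}$ is bounded, and that $\|w^k\|\to\infty$. Along a subsequence, the set $\alpha\equiv\{i\mid x_i^k\le y_i^k\}$ does not depend on $k$. Since $\min(x_i^k,y_i^k)^2\le x_i^ky_i^k$, the vectors $(x^k_\alpha,y^k_{\bar\alpha})$ are bounded along it, which contradicts coercivity. Thus bounded sets have bounded preimages under $G$.

Lemma 1 now gives (b), (c) and $G(W_{++})=R^n_{++}\times R^{n+m}$. The preimage of a compact subset of this last set is closed, bounded and contained in $W_{++}$. By Lemma 2, $G$ is injective on $W_{++}$. Since it is also continuous and open there, (a) follows. □

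**5. A mixed problem with a uniform $P$-function.** Write $u=(x,z)$, and let
$$H(w)=(f(u)-y,\;g(u)),\tag{4}$$
where $f$ and $g$ map $R^n_+\times R^m$ into $R^n$ and $R^m$, respectively. The mapping $F\equiv(f,g)$ is a *uniform $P$-function* if, for some $\gamma>0$ and all $u,u'\in R^n_+\times R^m$,
$$\max_i\,(u_i-u_i')(F_i(u)-F_i(u'))\ \ge\ \gamma\|u-u'\|^2.$$

The next result is Theorem 4 of MP. The case $m=0$ and inequality (5) below are due to Kojima, Mizuno and Noma (1989).

THEOREM 3. *If $H$ is given by (4) and $F$ is a continuous uniform $P$-function, then $G$ maps $W$ homeomorphically onto $R^n_+\times R^{n+m}$.*

PROOF. Let $w,w'\in W$, and write $G(w)=(a,b)$ and $G(w')=(a',b')$. For each $i$,
$$(x_i-x_i')(y_i-y_i')\le|a_i-a_i'|.\tag{5}$$
Indeed, if both factors are positive, then $a_i-a_i'$ exceeds their product by $x_i'(y_i-y_i')+y_i'(x_i-x_i')\ge0$. The case of two negative factors is symmetric, and otherwise the product is nonpositive.

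Since $F(u)-F(u')=b-b'+(y-y',0)$, we obtain
$$\gamma\|u-u'\|^2\le\|u-u'\|\,\|b-b'\|+\|a-a'\|,$$
and hence
$$\|u-u'\|\le\|b-b'\|/\gamma+\bigl(\|a-a'\|/\gamma\bigr)^{1/2}.$$
Together with $y=f(u)-(b_1,\dots,b_n)$, this shows that $G$ is injective on $W$, and that its inverse is continuous and maps bounded sets to bounded sets. By domain invariance $G(W_{++})$ is open, so Lemma 1 gives $G(W)=R^n_+\times R^{n+m}$. □

**Appendix.** The lemma below is used only for Theorem 2(a). Its proof is the usual lifting of a homotopy, carried out in finitely many steps; compare Ortega and Rheinboldt (1970, Chapter 5) and Ambrosetti and Prodi (1993, Chapter 3).

LEMMA 2. *Let $D,C\subseteq R^N$ be open and convex, and let $F:D\to C$ be continuous, open and locally injective. If $F^{-1}(K)$ is compact for every compact $K\subseteq C$, then $F$ is injective.*

PROOF. Suppose that $F(u^0)=F(u^1)=v$, and let $p_0(t)\equiv(1-t)u^0+tu^1$ for $t\in[0,1]$. The convex hull $K$ of $F(p_0([0,1]))$ is a compact subset of $C$, so $P\equiv F^{-1}(K)$ is compact. By compactness there is $\delta>0$ such that, for every $u\in P$, the closed ball $U(u)$ of radius $\delta$ about $u$ lies in $D$ and $F$ is injective on it.

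There is also $\varepsilon>0$ such that, for every $u\in P$, the set $F(U(u))$ contains the closed ball of radius $\varepsilon$ about $F(u)$. Otherwise we could find $\hat u^k\to\bar u$ in $P$ and $v^k\to F(\bar u)$ with $v^k\notin F(U(\hat u^k))$. But for large $k$, $U(\hat u^k)$ contains the open ball of radius $\delta/2$ about $\bar u$, whose image is a neighborhood of $F(\bar u)$. This is a contradiction.

For $u\in P$ and $\|v'-F(u)\|\le\varepsilon$, let $S(u,v')$ be the unique point of $U(u)$ that $F$ sends to $v'$. The mapping $S$ is bounded and has a closed graph, so it is continuous. Also $S(u,F(u))=u$.

Choose a positive integer $J\ge(\operatorname{diam}K)/\varepsilon$, and for $j=1,\dots,J$ define
$$p_j(t)\equiv S\Bigl(p_{j-1}(t),\ \bigl(1-\tfrac jJ\bigr)F(p_0(t))+\tfrac jJ\,v\Bigr).$$
The second argument lies in $K$ and moves by at most $\varepsilon$ at each step. By induction, each $p_j$ is well defined and is a path in $P$ from $u^0$ to $u^1$. The path $p_J$ lies in $F^{-1}(v)$, which is discrete by local injectivity. Hence $p_J$ is constant and $u^0=u^1$. □
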